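# Near-Optimal Coresets for End-to-end Learning from Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end learning from crowds fits a classifier together with one confusion matrix per annotator by Coupled Cross-Entropy Minimization (CCEM). For $M$ binary annotations in dimension $d$, Yang, Li, and Pedrycz state a coreset bound of $O(\varepsilon^{-2}\log M(d\log\log M+\log\frac1\delta))$ for regularized CCEM. We determine the optimal dimension-free size for $R$ annotators, $K$ classes and norm penalty $\lambda\le1$. Up to factors polylogarithmic in $K$ and $1/\varepsilon$, it is

$$\frac1{\varepsilon^2}\left(\frac1{\lambda^2}+\frac{RK}{\lambda}\min\Big\{\sqrt K,\frac1\lambda\Big\}\right).$$

Stratified sampling attains this size without volume regularization or any assumption on the confusion matrices. The lower bound holds for every weighted subset. For the binary cost of the earlier work, sampling needs $O((R+\log\frac1\delta)/\varepsilon^2)$ annotations, and a discrepancy construction comes within a factor $O(\sqrt{\log(1/\varepsilon)})$ of optimal.

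## Introduction

A crowdsourced dataset often has several labels per instance, and every label contributes to the training cost. A coreset replaces these annotations by a small weighted subset that preserves the cost of every model within a factor $1\pm\varepsilon$.

Yang, Li, and Pedrycz (2026), cited below as YLP, introduced this problem for CCEM. Their main result, Theorem 5, treats two classes, uses a volume regularizer, and assumes that the eigenvalues of the confusion matrices are bounded away from zero. Its bound grows with $M$ and $d$ and does not mention $R$.

Their definition of a coreset ranges over all confusion matrices. We show that under this definition the size must grow linearly in $R$. Their bound therefore needs a restriction, such as constant $R$ or confusion matrices known in advance. Under either restriction we improve it to $O(\varepsilon^{-2}\log\frac2\delta)$. For the unrestricted problem, our contributions are the following.

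- We prove the lower bound in the abstract (Theorem 1). It uses only confusion matrices arbitrarily close to the identity, so volume regularization does not avoid it.
- We match it, up to logarithms, by stratified sampling (Theorem 2). For two classes and constant $\delta$, the size is $O(\varepsilon^{-2}(\lambda^{-2}+R\lambda^{-1}))$, which is optimal up to a constant when $\lambda$ is small enough. The quadratic cost in $1/\lambda$ is paid once for the whole crowd.
- For the cost of YLP, we place the optimal size between constant multiples of $\varepsilon^{-2}(1+R/\log^{5/2}\frac1\varepsilon)$ and $\varepsilon^{-2}(1+R/\log^{2}\frac1\varepsilon)$ (Theorems 1 and 3). Thus some logarithmic loss in the lower bound is unavoidable.

## Related Works

**End-to-end Learning from Crowds.** Rodrigues and Pereira (2018) placed annotator-specific layers after a shared classifier. Ibrahim, Nguyen, and Fu (2023) analyzed identifiability and volume regularization for CCEM. YLP is the only earlier work on CCEM coresets that we know of. It builds on the sensitivity analysis of Tolochinsky, Jubran, and Feldman (2022).

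**Coresets.** Alishahi and Phillips (2024) gave dimension-free bounds for regularized binary classification. Alishahi et al. (2026) obtained $O(\lambda^{-2}\varepsilon^{-2}\log\frac1\delta)$ samples for a fixed Lipschitz loss, and a sampling lower bound of $\Omega(\lambda^{-2}\varepsilon^{-2})$. In CCEM the loss itself varies with the query. Even ignoring this, applying their bound to each annotator would cost $R\lambda^{-2}\varepsilon^{-2}$. In fixed dimension, better exponents of $\varepsilon$ are known for a single hinge or ReLU sum (Li, Lin, and Woodruff 2023; Siegel 2023).

**Techniques.** Our use of the Boolean cube's spectrum in a lower bound follows Li, Wang, and Woodruff (2020). Offset symmetrization is from Liang, Rakhlin, and Sridharan (2015). Halving with balanced tensor powers follows Karnin and Liberty (2019). Appending coordinate vectors before balancing is an idea of Harshaw et al. (2024).

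## Preliminaries

### End-to-end Learning from Crowds

**Notation.** The input $P$ consists of $M$ annotations $p=(x_p,r_p,y_p)$, where $x_p\in\mathbb R^d$, $\|x_p\|_2\le1$, $r_p\in[R]$, $y_p\in[K]$ and $K\ge2$. Different instances may have equal features. A *cell* $g=(r,y)$ holds the annotations with annotator $r$ and label $y$. There are $G=RK$ cells, and $\pi_g$ is the fraction of $P$ in cell $g$. The constants $c,C>0$, and those hidden by $\lesssim$ and $\asymp$, are absolute.

**Cost.** A query consists of $W\in\mathbb R^{K\times d}$, with rows $w_k$, and column-stochastic matrices $A_1,\dots,A_R$. For $\lambda\in(0,1]$, put

$$\ell(p)=-\log[A_{r_p}\operatorname{softmax}(Wx_p)]_{y_p},\qquad \operatorname{cost}(p)=\ell(p)+\lambda\|W\|_F+\Psi(A_{r_p}).$$

Here $\Psi$ is any function with values in $[0,\infty]$ that is finite near the identity. In particular, $\Psi=0$ is allowed. We consider all queries of finite cost. The cost of YLP is the case $K=2$, $w_2=0$, $\lambda=1$, $\Psi(A)=-\log\det A^\top A$.

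### Coresets and Tools

**Definition 1.** A subset $Q\subseteq P$ with weights $u_p$ is an *$\varepsilon$-coreset* if every query satisfies

$$\Big|\sum_P\operatorname{cost}(p)-\sum_Qu_p\operatorname{cost}(p)\Big|\le\varepsilon\sum_P\operatorname{cost}(p).$$

Let $m^*$ be the least size that suffices for all inputs with the given $R,K,\lambda,\varepsilon$, over all $M$ and $d$.

Besides textbook symmetrization, contraction and chaining, we use four results.

- **(F1) Convex concentration** (Ledoux and Talagrand 1991). A convex $b$-Lipschitz function of independent uniform signs deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/b^2}$.
- **(F2) Dual Sudakov inequality** (Ledoux and Talagrand 1991). In any norm, a Euclidean unit ball is covered by $e^{CN}$ balls of radius $\mathbb E\|\zeta\|/\sqrt N$, where $\zeta$ is standard Gaussian.
- **(F3) Chaining for 2-convex bodies** (Talagrand 2014, §4.1; van Handel 2018). Let $e_j$ be the covering radius of a Euclidean unit ball $\mathcal B$, in any norm, using fewer than $2^{2^j}$ centers. There are sets $\mathcal W_j\subseteq\mathcal B$ with $|\mathcal W_j|\le2^{2^j}$ and $\sup_{W\in\mathcal B}\sum_{j\ge0}2^{j/2}\operatorname{dist}(W,\mathcal W_j)\lesssim(\sum_j2^je_j^2)^{1/2}$.
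- **(F4) Gram–Schmidt walk** (Bansal et al. 2018). For vectors $z_i$ of Euclidean norm at most 1, there are random signs $\chi_i$ such that $\mathbb E\exp\langle v,\sum_i\chi_iz_i\rangle\le e^{20\|v\|_2^2}$ for every $v$.

## Lower Bound

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $R,K,\lambda$,*

$$m^*\gtrsim\frac1{\varepsilon^2}\left(\frac1{\lambda^2}+\frac{RK\min\{\sqrt K,1/\lambda\}}{\lambda\log^{5/2}(1/\varepsilon)}\right).$$

*If $\lambda\sqrt K\le2^{-1/\varepsilon^2}$, the logarithm can be deleted. Both statements allow arbitrary real weights. They remain true if queries must have $w_K=0$ and every $A_r$ in a prescribed neighborhood of the identity.*

Let $(Q,u)$ be an $\varepsilon$-coreset with $\varepsilon\le1/2$, and set $u=0$ outside $Q$. As in YLP, the query $W=0$, $A_r=I$ gives $|\sum u_p-M|\le\varepsilon M$.

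Fix an integer $1\le J\le K/2$. In our instances all labels exceed $J$, and in our queries $w_k=0$ for $k>J$. Let $\mathcal O$ be a set of pairs $(g,k)$ with $g=(r,y)$ and $k\le J<y$. For these indices, put $A_r[y,k]=0$ if $(g,k)\in\mathcal O$ and $A_r[y,k]=\tau$ otherwise, where $\tau>0$ is arbitrarily small. All other off-diagonal entries are zero, and the diagonal makes each column sum to one.

Suppose that each $x_p$ is orthogonal to all rows of $W$ except possibly one row $w_k$. Along the queries $tW$ with $t\to\infty$, an annotation $p$ in cell $g$ satisfies

$$\ell(p)/t\longrightarrow h(p):=\mathbf 1[(g,k)\in\mathcal O]\,(w_k^\top x_p)_+.$$

Dividing the coreset inequality by $t$ and taking the limit gives

$$\Big|\sum_P(1-u_p)h(p)\Big|\le\varepsilon\Big(\sum_Ph(p)+2\lambda M\|W\|_F\Big).\tag{1}$$

**Case (a): One Annotator.** Take $J=1$ and $M$ orthogonal instances of norm $1/2$, all with label 2. Suppose $Q$ omits $o$ of them, and let $w_1$ be twice their sum. With all pairs in $\mathcal O$, (1) gives $o/2\le\varepsilon(o/2+2\lambda M\sqrt o)$, so $o\le64\varepsilon^2\lambda^2M^2$. For $M=\lfloor1/(128\varepsilon^2\lambda^2)\rfloor$, this forces $|Q|\ge M/2$. This proves the first term, which is the rate found for sampling by Alishahi et al. (2026).

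**Case (b): One Instance.** Let $R=M$ annotators give label 2 to $x=1/2\in\mathbb R$. Take $J=1$ and $w_1=1$, and let $\mathcal O$ correspond to the $o$ omitted annotators. Then (1) gives $o/2\le\varepsilon(o/2+2\lambda M)$, so $|Q|\ge(1-8\varepsilon\lambda)M$. This example satisfies the assumptions of YLP. Hence no bound polylogarithmic in $M$ holds uniformly in $R$.

**Case (c): Many Instances and Annotators.** An *$(N,\sigma,a)$-pattern* consists of vectors $x_1,\dots,x_N,v_1,\dots,v_N$ in the unit ball such that the matrix $H_{ji}=(v_j^\top x_i)_+$ has row sums at most $a$ and at least $\gamma N$ singular values of size at least $\sigma$. Here $\gamma$ is a small absolute constant, fixed by Lemma 3, and $N$ is sufficiently large.

**Lemma 1.** *There is an absolute $\rho>0$ with the following property. For every pattern, some $S\subseteq[N]$ satisfies $\|H(\mathbf 1_S-u)\|_1\ge c\sigma N$ for all $u\in\mathbb R^N$ with at most $\rho N$ nonzero entries.*

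*Proof.* Let $E$ be the span of the left singular vectors with singular value at least $\sigma$. For sets $I,I'$ of size $\lfloor\rho N\rfloor$, define

$$F_{I,I'}=\{H^\top z:\ z\in E,\ z|_{I'}=0,\ (H^\top z)|_I=0\}.$$

Its dimension is at least $\gamma N/2$ if $\rho\le\gamma/4$. For uniformly random $S$, the projection of $\mathbf 1_S$ on this space has expected squared norm at least $\gamma N/8$. By (F1), its norm is at least $\sqrt{\gamma N}/4$ except with probability $2e^{-c\gamma N}$. There are at most $(e/\rho)^{2\rho N}$ pairs $(I,I')$, so for small $\rho$ one set $S$ works for all of them.

Given $u$, put $e=H(\mathbf 1_S-u)$. Let $I$ contain the support of $u$, and let $I'$ index the largest entries of $|e|$. Outside $I'$, the Euclidean norm of $e$ is at most $\|e\|_1/\sqrt{\rho N}$. Write the projection of $\mathbf 1_S$ on $F_{I,I'}$ as $\phi=H^\top z$. Then

$$\|\phi\|_2^2=\langle\phi,\mathbf 1_S-u\rangle=\langle z,e\rangle\le\frac{\|\phi\|_2}{\sigma}\cdot\frac{\|e\|_1}{\sqrt{\rho N}}.$$

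The claim follows from $\|\phi\|_2\ge\sqrt{\gamma N}/4$. □

**Lemma 2.** *If a pattern satisfies $\sigma\ge C_1\varepsilon\max\{a,\lambda\sqrt JN\}$ for a large absolute constant $C_1$, then $m^*\gtrsim RK\sqrt J\,\sigma/(\lambda\varepsilon)$.*

*Proof.* Put $B=\lfloor\sigma/(C_1\varepsilon\lambda\sqrt JN)\rfloor\ge1$. Place copies of the pattern in mutually orthogonal blocks $(k,b)\in[J]\times[B]$. Each of the $G_0=R(K-J)$ cells with label above $J$ receives the points $\{x_i:i\in S\}$ of every block. Thus $M\le G_0JBN$.

Suppose $|Q|\le\rho G_0JBN/2$. Let $u_{gkb}\in\mathbb R^N$ list the weights in cell $g$ and block $(k,b)$, and put $e_{gkb}=H(\mathbf 1_S-u_{gkb})$. Lemma 1 applies to at least half of these triples. By averaging, some $b$ and $j$ satisfy $\sum_{g,k}|e_{gkb}(j)|\ge c\sigma G_0J/2$. Keeping the terms of one sign gives a set $\mathcal O$ with

$$\Big|\sum_{(g,k)\in\mathcal O}e_{gkb}(j)\Big|\ge c\sigma G_0J/4.$$

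For $k\le J$, let $w_k$ be the copy of $v_j$ in block $(k,b)$. The last display bounds the left side of (1) from below. The right side is at most

$$\varepsilon G_0J(a+2\lambda\sqrt JBN)\le3\sigma G_0J/C_1.$$

This is a contradiction for large $C_1$. Hence $|Q|\gtrsim G_0JBN$, which is the claimed bound. □

**Lemma 3.** *For some absolute $\gamma>0$ and all large multiples $D$ of 8, there are patterns with*

1. *$N=D\binom D{D/4}$, $\sigma\asymp\sqrt N D^{-5/4}$ and $a=N$;*
2. *$N=2^D$, $\sigma=\sqrt D/16$ and $a=(D+3)/16$.*

*Proof.* For the first pattern, let $f(z)=(\sum_lz_l)_+$ on $\{\pm1\}^D$. Each discrete derivative of $f$ is $(1+\mathrm{Maj}_{D-1})/2$. The Fourier coefficients of majority (O'Donnell 2014, §5.3) show that $\hat f(U)=0$ for odd $|U|\ge3$, and that

$$|\hat f(U)|=\tfrac12\binom qj\binom{2q}{2j}^{-1}\binom{2q}q4^{-q}\qquad(D=2q+2,\ |U|=2j+2).$$

The identity $\binom qj^2\binom{2q}q=\binom{2q}{2j}\binom{2j}j\binom{2q-2j}{q-j}$ and Stirling's formula give

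$$\hat f(U)^2\asymp D^{-3/2}\binom D{|U|}^{-1}\quad\text{for even }|U|\in[D/8,7D/8].\tag{2}$$

Write $f=f_0+f_1$, where $f_1$ contains the levels in $[D/4,3D/4]$. By (2),

$$V:=\mathbb Ef_1^2\asymp D^{-1/2},\qquad\max_U\hat f_1(U)^2\lesssim V/N.$$

Outside this range, binomial coefficients decrease by a factor of at least 3 per level. So $f_0$ has at most $N/D$ nonzero coefficients. Use (2) for its levels in $[D/8,7D/8]$, and Cauchy–Schwarz with $\mathbb Ef^2\le D$ for the others. This gives

$$\|f_0\|_\infty\lesssim D^{-3/4}\sqrt{N/D}+\sqrt{3^{-D/8}N}.$$

Since $|f|\le D$, it follows that $\|f_1\|_\infty^2\lesssim VN$.

Draw $z_1,\dots,z_N,z'_1,\dots,z'_N$ independently and uniformly from the cube. Put $Y_{ji}=f_1(z'_j\circ z_i)$, where $\circ$ is the entrywise product. Then $\mathbb E\operatorname{tr}YY^\top=N^2V$. Separating terms according to which indices coincide gives

$$\mathbb E\operatorname{tr}(YY^\top)^2\le N^2\mathbb Ef_1^4+2N^3V^2+N^4\sum_U\hat f_1(U)^4\lesssim N^3V^2.$$

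Apply the Paley–Zygmund inequality to a uniformly chosen eigenvalue of the random matrix $YY^\top$. It shows that, for some draw, $Y$ has at least $cN$ singular values of size at least $\sqrt{NV/2}$. Adding the matrix of $f_0$, which has rank at most $N/D$, reduces this count by at most $N/D$. Take $x_i=z_i/(2\sqrt D)$ and $v_j=z'_j/\sqrt D$, so that $H_{ji}=f(z'_j\circ z_i)/(2D)$.

For the second pattern, choose unit vectors $\phi_0,\phi_1$ with inner product $1/2$. For $z\in\{0,1\}^D$, put

$$\phi_z=\bigotimes_l\phi_{z_l},\qquad x_z=\tfrac12(\phi_z,\tfrac12),\qquad v_z=\tfrac12(\phi_z,-\tfrac12).$$

Then $16H$ is $3I$ plus the adjacency matrix of the cube. Its eigenvalues are $3+D-2j$, with multiplicities $\binom Dj$. By the central limit theorem, a constant fraction of them are at least $\sqrt D$. □

*Proof of Theorem 1.* Case (a) gives the first term. Take $J=\min\{\lfloor K/2\rfloor,\lfloor\lambda^{-2}\rfloor\}$, so that $\lambda\sqrt J\le1$. In the first pattern, choose the largest $D$ with $\sigma\ge C_1\varepsilon N$. Successive values of $N$ have bounded ratio and $D\asymp\log N$. Therefore $\sigma/\varepsilon\gtrsim N\asymp\varepsilon^{-2}\log^{-5/2}(1/\varepsilon)$, and Lemma 2 gives the second term.

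If $\lambda\sqrt K\le2^{-1/\varepsilon^2}$, use the second pattern with $D=8\lfloor c/\varepsilon^2\rfloor$ for small $c$. Then $\lambda\sqrt JN\le1\le a$ and $\sigma\ge C_1\varepsilon a$. Lemma 2 applies with $\sigma/\varepsilon\asymp\varepsilon^{-2}$. □

## Coresets by Stratification

### Main Results

> **Algorithm 1: Stratified Sampling.**
> **Input:** annotations $P$ and an integer $n\ge RK$.
> **Output:** a weighted subset of size at most $2n$.
> 1. Partition $P$ into cells by annotator and label.
> 2. From each nonempty cell $g$, draw $n_g=\lceil n\pi_g\rceil$ annotations independently and uniformly.
> 3. Give each draw weight $M\pi_g/n_g$, adding the weights of repeated draws.

**Theorem 2 (Sampling).** *Let $\varepsilon,\delta\in(0,1)$. Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1-\delta$ whenever*

$$n\ge\frac C{\varepsilon^2}\left(\frac{\log^2K}{\lambda^2}+\frac{RK}\lambda\min\Big\{\sqrt K,\frac{\log^2(2/\varepsilon)}\lambda\Big\}+\frac{\log(1/\delta)}\lambda\right).$$

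*For the cost of YLP, the size is $O((R+\log\frac1\delta)/\varepsilon^2)$.*

**Theorem 3 (Halving).** *For $K=2$ and $\varepsilon\in(0,1)$, every input has an $\varepsilon$-coreset with positive weights and size*

$$O\left(\frac1{\lambda^2\varepsilon^2}\Big(1+\frac R{\log^2(4/(\lambda\varepsilon))}\Big)\right).$$

The algorithm of YLP takes the confusion matrices as input. If they are also held fixed in the guarantee, the dependence on $R$ disappears.

**Proposition 1 (Known matrices).** *For the cost of YLP with fixed, known $A_1,\dots,A_R$, an importance sample of size $O(\varepsilon^{-2}\log\frac2\delta)$ satisfies the coreset inequality for all classifiers with probability at least $1-\delta$.*

### Proofs of Main Results

Write $\mu h=\frac1M\sum_Ph(p)$ and $\hat\mu h=\frac1M\sum_Qu_ph(p)$. Call $(Q,u)$ *balanced* if $\hat\mu$ gives every cell $g$ mass $\pi_g$. The output of Algorithm 1 is balanced.

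**Reduction to Bounded Functions.** Put $\varphi_\beta(z)=\max_k(z_k+\beta_k)$. For an array $\theta=(a_g,\alpha_g,\beta_g)_g$ with $a_g\in\mathbb R$ and $\alpha_g,\beta_g\in\mathbb R^K$, define

$$h_{W,\theta}(p)=a_g+\varphi_{\alpha_g}(Wx_p)-\varphi_{\beta_g}(Wx_p)\qquad(p\in g).$$

Say that $\theta$ *fits* $W$ if $|a_g|\le4$ and $|\alpha_{gk}|,|\beta_{gk}|\le\|w_k\|_2$ for all $g,k$. Let $\mathcal B$ be the Frobenius unit ball. Let $\mathcal H$ consist of the functions $h_{W,\theta}$ that are nonnegative on $P$, where $W\in\mathcal B$ and $\theta$ fits $W$. They take values in $[0,8]$.

**Lemma 4.** *A balanced subset is an $\varepsilon$-coreset if*

$$|\hat\mu h-\mu h|\le\varepsilon(\mu h+\lambda)\quad\text{for all }h\in\mathcal H.\tag{3}$$

*Proof.* Functions that are constant on cells are reproduced exactly. This covers both regularizers, and covers $\ell$ when $W=0$.

Let $W\ne0$. For $g=(r,y)$, put $b_{gk}=\log A_r[y,k]\in[-\infty,0]$. Finite cost ensures that each nonempty cell has some finite $b_{gk}$. For a vector $\Gamma$ of independent centered standard Gumbel variables, the classical identity $\log\sum_ke^{z_k}=\mathbb E\varphi_\Gamma(z)$ gives

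$$\ell(p)=\mathbb EF_\Gamma(p),\qquad F_\Gamma(p)=\varphi_\Gamma(Wx_p)-\varphi_{\Gamma+b_g}(Wx_p)\ge0.$$

It suffices to prove $|\hat\mu F_\Gamma-\mu F_\Gamma|\le\varepsilon(\mu F_\Gamma+\lambda\|W\|_F)$ for each $\Gamma$. Scaling $W$ and the offsets together, we may assume $\|W\|_F=1$.

For an offset vector $\beta$, put

$$a=\max_k(\beta_k-\|w_k\|_2),\qquad\beta'_k=\max\{\beta_k-a,-\|w_k\|_2\}.$$

Then $|\beta'_k|\le\|w_k\|_2$. For $\|x\|_2\le1$ we have $\varphi_\beta(Wx)-a\ge0$, whereas $w_k^\top x-\|w_k\|_2\le0$. Hence $\varphi_{\beta'}(Wx)=\varphi_\beta(Wx)-a$.

Apply this to both maxima in $F_\Gamma$. After subtracting from $F_\Gamma$ its minimum on each cell, we obtain a function $h\in\mathcal H$. It has the same error as $F_\Gamma$, and $\mu h\le\mu F_\Gamma$. Now apply (3). □

**Nets.** We discretize the offsets and the classifier separately.

**Lemma 5.** *For $t\ge1$, put $\eta_t=t^{-1/2}e^{-t/K}$. There is a set $\Theta_t$ with $\log|\Theta_t|\lesssim Gt$ that approximates, within $\eta_t$ in every coordinate, each array that fits some $W\in\mathcal B$.*

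*Proof.* Round toward zero to multiples of $\eta=\eta_t$. The integers $q_k=\lfloor\|w_k\|_2/\eta\rfloor$ satisfy $\sum q_k\le\sum q_k^2\le\eta^{-2}$. Also,

$$K\log\Big(1+\frac2{K\eta^2}\Big)=K\log\Big(1+\frac{2t}Ke^{2t/K}\Big)\le4t.$$

Thus there are at most $\binom{K+\lfloor\eta^{-2}\rfloor}K\le e^{K+4t}$ vectors $q$. Given $q$, each rounded $\alpha_g$ or $\beta_g$ has at most $\prod_k(1+2q_k)\le e^{4t}$ values, by the AM–GM inequality. Each rounded $a_g$ has at most $9/\eta\le e^{Ct}$ values. The vector $q$ is shared by all cells and $K\le G$, so the claim follows. □

**Lemma 6.** *Let $\|x_i\|_2\le1$, let the weights $\omega_i>0$ sum to one, and put $\|W\|_X^2=\sum_i\omega_i\|Wx_i\|_\infty^2$. For any number $K\ge1$ of rows, there are sets $\mathcal W_j\subseteq\mathcal B$ with $|\mathcal W_j|\le2^{2^j}$ and*

$$\sup_{W\in\mathcal B}\sum_{j\ge0}2^{j/2}\operatorname{dist}_X(W,\mathcal W_j)\lesssim\log(2K).$$

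*Proof.* Restrict to the span of the $x_i$ and diagonalize $\sum\omega_ix_ix_i^\top$. Its eigenvalues $s_1\ge s_2\ge\cdots$, padded with zeros, sum to at most one. Fix $N=2^j$. The part of $W\in\mathcal B$ in columns $l>N$ has $X$-norm at most $\sqrt{s_N}$.

On the other columns, let $\mathcal E$ be the ellipsoid with semiaxes $\tau_l=\min\{1,lK/N\}$ in column $l$. A volume comparison on the columns $l\le N/K$ shows that the unit ball is covered by at most

$$\prod_{l\le N/K}(3/\tau_l)^K\le e^{CN}$$

translates of $2\mathcal E$. The largest square of $K$ centered Gaussians of variance $v$ has mean $O(v\log 2K)$. Hence (F2) covers $\mathcal E$ by $e^{CN}$ balls of squared $X$-radius $O(N^{-1}\log(2K)\sum_{l\le N}\tau_l^2s_l)$. For an absolute integer $j_*$, this proves

$$2^je_{j+j_*}^2\lesssim Ns_N+\log(2K)\sum_{l\le N}\min\{1,lK/N\}^2s_l.$$

Sum over powers of two $N$. We have $\sum_NNs_N\le2$, and $\sum_{N\ge l}\min\{1,lK/N\}^2\lesssim\log(2K)$ for each $l$. Also $e_j\le1$ for all $j$. Therefore $\sum_j2^je_j^2\lesssim\log^2(2K)$, and (F3) applies. □

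**Sampling.** Fix the draws $p_i$ of Algorithm 1, with normalized weights $\omega_i=\pi_g/n_g\le1/n$. For independent uniform signs $\chi_i$, put $\Xi(h)=\sum_i\chi_i\omega_ih(p_i)$ and

$$S_L=\sup\{|\Xi(h)|:h\in\mathcal H,\ \hat\mu h\le L\}.$$

**Lemma 7.** *For $n$ as in Theorem 2 and every $L\ge\lambda$, we have $\mathbb E_\chi S_L\le\varepsilon L/24$.*

*Proof.* Use the norm $\|h\|=(\hat\mu h^2)^{1/2}$. For $\lceil\log_2G\rceil\le j\le\lceil\log_2n\rceil$, put $t_j=2^j/G$ and

$$\mathcal T_j=\{(h_{W',\theta'}-3\eta_{t_j})_+:\ W'\in\mathcal W_j,\ \theta'\in\Theta_{t_j}\}.$$

Then $\log|\mathcal T_j|\lesssim2^j$.

Let $h=h_{W,\theta}\in\mathcal H$ have $\hat\mu h\le L$, and let $\theta'$ approximate $\theta$ within $\eta=\eta_{t_j}$. The function $h'=(h_{W,\theta'}-3\eta)_+$ satisfies $0\le h-h'\le\min\{h,6\eta\}$. Consequently $\|h-h'\|^2\le\min\{6\eta L,36\eta^2\}$. Replacing $W$ by $W'$ moves $h'$ by at most $2\|W-W'\|_X$. Thus

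$$\operatorname{dist}(h,\mathcal T_j)\le2\operatorname{dist}_X(W,\mathcal W_j)+6\min\{\sqrt{\eta L},\eta\}.$$

Chain from $0$ through the nearest points to $h$ in the sets $\mathcal T_j$. Each $\Xi(f)$ is subgaussian with variance proxy $\|f\|^2/n$, and there are $e^{O(2^j)}$ possible links at level $j$. The final remainder $f$ obeys $|\Xi(f)|\le\|f\|$, so it is absorbed by the last level, where $2^j\ge n$. A union bound over the links gives

$$\mathbb ES_L\lesssim n^{-1/2}\sup_h\Big(\sqrt G\|h\|+\sum_j2^{j/2}\operatorname{dist}(h,\mathcal T_j)\Big).$$

Since $\|h\|^2\le8L$, Lemma 6 yields

$$\mathbb ES_L\lesssim n^{-1/2}\Big(\log K+\sqrt{GL}+\sqrt G\sum_j\min\{\sqrt L\,t_j^{1/4}e^{-t_j/(2K)},1\}\Big).$$

The right side divided by $L$ is nonincreasing in $L$, so we evaluate it at $L=\lambda$. The $t_j$ double at each step and are at most $2n/G$. Hence the sum is both $O(\sqrt\lambda K^{1/4})$ and $O(\log(2+\lambda^2n/G))$. Therefore

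$$\frac{\mathbb ES_L}L\lesssim\frac{\log K}{\lambda\sqrt n}+\sqrt{\frac G{\lambda n}}\min\Big\{K^{1/4},\frac{\log(2+\lambda^2n/G)}{\sqrt\lambda}\Big\}.$$

For a large enough constant in Theorem 2, this gives the claim. □

*Proof of Theorem 2.* Put $\varepsilon'=\varepsilon/3$ and

$$Z=\sup_{\mathcal H}\big(|\hat\mu h-\mu h|-\varepsilon'(\hat\mu h+\mu h)\big),\qquad Z'=\sup_{\mathcal H}\big(|\Xi(h)|-\varepsilon'\hat\mu h\big).$$

Let $F$ be convex and nondecreasing. Since $\mathbb E\hat\mu=\mu$, Jensen's inequality lets us replace $\mu$ in $\mathbb EF(Z)$ by an independent copy $\hat\mu'$ of $\hat\mu$. Randomly swapping corresponding draws preserves both the joint law and $\hat\mu+\hat\mu'$. The triangle inequality and convexity then give $\mathbb EF(Z)\le\mathbb EF(2Z')$.

Given the draws, $S_L$ is a convex function of the signs with Lipschitz constant at most $\sqrt{8L/n}$. By Lemma 7 and (F1),

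$$\Pr[S_L>\varepsilon'L/4]\le2e^{-c\varepsilon^2Ln}\qquad(L\ge\lambda).$$

Suppose $Z'>\varepsilon'L/4$, and let $h$ witness this. For the least $j\ge0$ with $\hat\mu h\le2^jL$, we have $S_{2^jL}>\varepsilon'2^jL/4$. Summing over $j$ gives $\Pr[Z'>\varepsilon'L/4]\le4e^{-c\varepsilon^2Ln}$. With $F(z)=(z-\varepsilon'\lambda/2)_+$, Markov's inequality now gives

$$\Pr[Z>\varepsilon'\lambda]\le\frac1\lambda\int_\lambda^\infty4e^{-c\varepsilon^2Ln}\,dL\le\delta.$$

When $Z\le\varepsilon'\lambda$, every $h\in\mathcal H$ satisfies $(1-\varepsilon')|\hat\mu h-\mu h|\le\varepsilon'(2\mu h+\lambda)$. This implies (3), and Lemma 4 completes the proof. □

**Halving.** For two classes we gain by also balancing low-degree polynomials within each cell.

**Lemma 8.** *Partition $m$ points of the unit ball into at most $G$ cells of even size, and let $T\ge1$ be an integer. There are signs $\chi_i$, summing to zero on each cell, such that*

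$$\sup_{\|w\|_2\le1}\sum_g\sup_{|s|\le1}\Big|\sum_{i\in g}\chi_i(w^\top x_i-s)_+\Big|\lesssim\sqrt m+\frac{\sqrt{Gm}}T+GC^T.$$

*Proof.* Let $\mathbf e_i$ be the $i$-th coordinate vector of $\mathbb R^m$, and put

$$\Phi_i=(\mathbf e_i,\ 2^{-1}x_i,\ 2^{-2}x_i^{\otimes2},\dots,2^{-T}x_i^{\otimes T}).$$

Pair the points within each cell. Independently in each cell, apply (F4) to the differences $(\Phi_i-\Phi_{i'})/3$ of the pairs, and give the two members of a pair opposite signs. Write $\|Y\|_{\psi_2}=\inf\{b:\mathbb Ee^{Y^2/b^2}\le2\}$. For real vectors $a$, $\|w\|_2\le1$ and $1\le j\le T$, we obtain

$$\Big\|\sum_{i\in g}\chi_ia_i\Big\|_{\psi_2}\lesssim\|a\|_2,\qquad\Big\|\sum_{i\in g}\chi_i(w^\top x_i)^j\Big\|_{\psi_2}\lesssim2^j.\tag{4}$$

For fixed reals $t_i$, the sets $\{i:t_i>s\}$ form a chain. So the vectors $(a_i\mathbf 1[t_i>s])_i$ have a Euclidean $\xi$-net of size at most $1+\|a\|_2^2/\xi^2$. Dudley's inequality gives

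$$\Big\|\sup_{s\in\mathbb R}\Big|\sum_{i\in g}\chi_ia_i\mathbf 1[t_i>s]\Big|\Big\|_{\psi_2}\lesssim\|a\|_2.\tag{5}$$

Let $X_g(w)$ be the function $s\mapsto\sum_{i\in g}\chi_i(w^\top x_i-s)_+$ on $[-1,1]$. The identity

$$(t-s)_+-(t'-s)_+=(t-t')\int_0^1\mathbf 1[t'+v(t-t')>s]\,dv$$

and (5) imply

$$\big\|\,\|X_g(w)-X_g(w')\|_\infty\big\|_{\psi_2}\lesssim\Big(\sum_{i\in g}((w-w')^\top x_i)^2\Big)^{1/2}.\tag{6}$$

Next we bound $X_g(w)$ for a fixed $w$. Convolve $\mathbf 1[\cos\vartheta>0]$ with a Jackson kernel of degree below $T$, which is a probability density with first absolute moment $O(1/T)$. The result is $q(2\cos\vartheta)$ for a polynomial $q$ of degree below $T$. On $[-2,2]$ we have $0\le q\le1$, and $\Delta(v)=\mathbf 1[v>0]-q(v)$ has $L_1$ norm $O(1/T)$. For $|t|,|s|\le1$,

$$(t-s)_+=\int_{-2}^{t-s}q(v)\,dv+\int_{-2}^2\Delta(v)\mathbf 1[t>s+v]\,dv.$$

The first term is a polynomial in $t$ of degree at most $T$, bounded by 4 on $[-1,1]$. Its coefficients are therefore at most $C^T$ in absolute value, uniformly in $s$. Its constant term cancels because the signs sum to zero. Apply (4) to the first term and (5) to the second. For a cell with $m_g$ points, this gives

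$$\big\|\,\|X_g(w)\|_\infty\big\|_{\psi_2}\lesssim C^T+\sqrt{m_g}/T.\tag{7}$$

If $Y_g$ are independent and $\|Y_g\|_{\psi_2}\le b_g$, then Cauchy–Schwarz and Markov's inequality give

$$\Pr\Big[\sum_gY_g>\sqrt v\,\|b\|_2\Big]\le\Pr\Big[\sum_gY_g^2/b_g^2>v\Big]\le2^Ge^{-v}.\tag{8}$$

Take the nets of Lemma 6 with one row and $\omega_i=1/m$, and let $j_0=\lceil\log_2G\rceil$. For each $j\ge j_0$, apply (8) with $v=8\cdot2^j$ to (6), for every pair in $\mathcal W_j\times\mathcal W_{j+1}$. At level $j_0$, also apply it to (7), for every point of $\mathcal W_{j_0}$. The total failure probability is at most $2\sum_{j\ge j_0}2^{4\cdot2^j}e^{-8\cdot2^j}<1$.

Fix signs for which all these bounds hold, and chain each $w$ through its nearest net points. The starting point contributes $O(\sqrt{Gm}/T+GC^T)$. By Lemma 6, the links contribute $O(\sqrt m)$ in total. □

*Proof of Theorem 3.* For $K=2$, each $h\in\mathcal H$ equals, on cell $g$, a constant plus

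$$2(w^\top x-s_g)_+-2(w^\top x-s'_g)_+,$$

where $w=(w_1-w_2)/2$ and $|s_g|,|s'_g|\le1$. Put $\eta=\lambda\varepsilon/4$. By Lemma 4, it suffices to find a balanced subset with

$$\sup_{\|w\|_2\le1}\sum_g\sup_{|s|\le1}\big|(\hat\mu-\mu)\big[\mathbf 1_g\,(w^\top x-s)_+\big]\big|\le\eta.\tag{9}$$

Let $n\ge G$ and $n_g=\lceil n\pi_g\rceil$. Start with $2^Ln_g$ equally weighted draws from each cell, of total mass $\pi_g$. Since $P$ is finite, for a large integer $L$ some outcome makes the left side of (9) at most $\eta/2$.

For $l=L,\dots,1$, apply Lemma 8, keep the points with positive sign, and double their weights. This preserves balance. Before step $l$ there are at most $2^{l+1}n$ points, each of mass at most $1/(2^ln)$. Summing the resulting geometric series, the total additional error is

$$O\Big(\frac1{\sqrt n}+\frac{\sqrt G}{T\sqrt n}+\frac{GC^T}n\Big).$$

Choose $T=\lceil c\log(1/\eta)\rceil$, with $c$ small enough that $T^2C^T\lesssim1/\eta$. For a large constant $C'$, the choice $n=\lceil C'\eta^{-2}(1+G/T^2)\rceil$ satisfies $n\ge G$ and makes this error at most $\eta/2$. At most $2n$ points remain. □

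*Proof of Proposition 1.* Write $\operatorname{cost}(p)=b_p+\|w\|_2+\psi_p(w^\top x_p)$, where $w=w_1$ and $b_p>0$ is the cost at $w=0$. The derivative of $\psi_p$ is a difference of two numbers in $[0,1]$, and $\psi_p(0)=0$. Hence $|\psi_p(w^\top x_p)|\le\|w\|_2$ and $\operatorname{cost}(p)\ge\max\{b_p,\|w\|_2\}$.

Draw $n$ points with probabilities $q_p=\frac1{2M}+\frac{b_p}{2\sum_Pb}$ and weights $1/(nq_p)$. Each normalized weight is at most $2/n$, and each draw contributes at most $2\mu b/n$ to $\hat\mu b$. For $n\ge C\varepsilon^{-2}\log(2/\delta)$, Hoeffding's inequality shows that $\mu b$ and $\mu1$ are both estimated with relative error $\varepsilon/3$, with probability at least $1-\delta/2$.

Put $s_p=\log(A_{r_p}[y_p,2]/A_{r_p}[y_p,1])\in[-\infty,\infty]$. For a standard logistic variable $\Lambda$, we have $\psi_p=\zeta_0-\zeta_{s_p}$, where

$$\zeta_s(t)=\mathbb E[(t-s-\Lambda)_+-(-s-\Lambda)_+],$$

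with limits taken for infinite $s$. When $|t|\le\|w\|_2$, clipping $s+\Lambda$ to $[-\|w\|_2,\|w\|_2]$ does not change the integrand. So for $w\ne0$, the function $\psi_p(w^\top x_p)/\|w\|_2$ is an average of signed sums of four functions of the form

$$p\mapsto(v^\top x_p-\vartheta(s_p))_+,$$

where $\|v\|_2\le1$ and $\vartheta$ is nondecreasing with values in $[-1,1]$.

By contraction, the weighted Rademacher average of this class is at most a constant times the sum of those of its linear and monotone parts. The linear part is $O(n^{-1/2})$ by Cauchy–Schwarz. The monotone part is $O(n^{-1/2})$ by summation by parts and Doob's maximal inequality. Symmetrization and McDiarmid's inequality then bound the error on the $\psi$ term by $\varepsilon\|w\|_2/3$ for all $w$, with probability at least $1-\delta/2$.

The total normalized error is at most $\frac\varepsilon3(\mu b+2\|w\|_2)\le\varepsilon\,\mu(\operatorname{cost})$. □

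## Conclusion

The coreset size for regularized CCEM is the sum of a term for the shared classifier and a term linear in the number of annotators. Stratification attains it up to logarithms, independently of $M$ and $d$ and without volume regularization.

Two logarithmic gaps remain. In general, Theorems 1 and 2 differ by a factor $O(\log^2K+\log^{9/2}\frac1\varepsilon)$. For the cost of YLP, Theorems 1 and 3 differ by $O(\sqrt{\log(1/\varepsilon)})$. The bounds agree up to constants for that cost when $R\le\log^2\frac1\varepsilon$, and for fixed $K$ and all $R$ when $\lambda\sqrt K\le2^{-1/\varepsilon^2}$. We have not determined the optimal size in a fixed small dimension.
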